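# Minimax Rates in Every Dimension for the Mode of a Log-Concave Density with a Given Peak Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abraham, Biau and Cadre estimate the mode of a density on $\mathbb R^d$ by one of the observations. Their rate involves a peak index $\alpha$ and requires the level sets near the mode to be round. We determine how far this rate can be improved for log-concave densities, with and without roundness. If the level set at logarithmic depth $t$ has diameter at most $Lt^\alpha$, the minimax error at a fixed confidence level is $Ld^\alpha n^{-\alpha/(d+1+\alpha)}$, up to constants independent of $n$, $d$ and $\alpha$. It is attained by selecting an observation, without knowledge of $\alpha$ or $L$. For strongly log-concave densities the minimax error is of order $\sqrt d\,n^{-1/(2d+3)}$, which for $d\ge2$ is slower than the classical $n^{-1/(d+4)}$. We also find its dependence on the condition number.

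*Index Terms* — Mode, log-concave density, peak index, minimax lower bound, high dimension.

*AMS Classification*: 62G05, 62C20.

## 1 Introduction

Since Parzen [14], the mode $\theta$ of a density $f$ on $\mathbb R^d$ has usually been estimated by maximizing a kernel estimate $f_n$ built from independent observations $X_1,\dots,X_n$. Chacón [7] surveys the subject. Following Devroye [9], Abraham, Biau and Cadre [1, 2] study the observation $\theta_n$ at which $f_n$ is largest, and recommend it especially in high dimension.

Let $A(\varepsilon)=\{f>f(\theta)-\varepsilon\}$ and let $\lambda$ be Lebesgue measure. It is assumed in [1] that, as $\varepsilon\to0$,

$$\operatorname{diam}A(\varepsilon)\asymp\varepsilon^\alpha,\tag{1.1}$$

$$\lambda(A(\varepsilon))\asymp(\operatorname{diam}A(\varepsilon))^d.\tag{1.2}$$

The number $\alpha$ is the *peak index*, and (1.2) says that the peak is round. If $f_n$ has bias $O(h^\beta)$ at bandwidth $h$, with $\alpha\beta\le1$, the error of $\theta_n$ is shown to be $O(n^{-\alpha\beta/(2\beta+d)})$ up to a logarithm. For a Lipschitz density the exponent is $\alpha/(d+2)$.

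The optimality results that we know of also concern round peaks. Arias-Castro, Qiao and Zheng [3] prove that the minimax rate is $n^{-\alpha/(2+d\alpha)}$ when $f(\theta)-f(x)$ lies between two multiples of $\|x-\theta\|^{1/\alpha}$. For $\alpha=1/2$ this is the rate $n^{-1/(d+4)}$ of Tsybakov [18]; see also Dasgupta and Kpotufe [8]. Univariate log-concave densities are treated by Balabdaoui, Rufibach and Wellner [4]. In all these results the dimension is fixed.

We ask what a peak index allows when (1.2) is weakened or removed, and whether choosing an observation remains optimal as $d$ grows. We answer both questions for log-concave densities, with no smoothness assumption. If the level sets are round in $k$ directions, the minimax error is of order

$$d^{\alpha}\,n^{-\alpha/(d+2-k(1-\alpha))},$$

with constants independent of the dimension. The case $k=d$ corresponds to (1.2) and gives the exponent of [3]. The case $k=1$ imposes no roundness. To our knowledge, the exponents for $k<d$, $\alpha<1$ and the dependence on $d$ are new.

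Section 2 states the results and Section 3 discusses them. The proofs are in Section 4, and the geometric facts that they use are in the appendix.

## 2 Main results

Throughout, $f$ is an upper semicontinuous log-concave density with a unique mode $\theta$, and $\|\cdot\|$ is the Euclidean norm. We write $\mu$ for the law of $X_1$ and $\mu_n$ for the empirical measure, and we put

$$U=\log\frac{f(\theta)}f,\qquad B(t)=\{U\le t\},\qquad m(t)=\mu(B(t)).$$

For $t\le1$ one has $A(f(\theta)t/2)\subset B(t)\subset A(f(\theta)t)$, so (1.1) and (1.2) may be expressed through the convex bodies $B(t)$.

We fix an error probability $0<\eta\le1/8$ and assume that

$$N:=n/\log(1/\eta)\ge1.$$

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.1 Error at a fixed density

Let $\mathcal Q$ be the class of polytopes with nonempty interior and at most $5^d$ facets. Put $\Gamma=2^{14d}$ and $\Lambda=C_0^d$, with $C_0$ sufficiently large, and define

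$$\rho_n(p)=\max\big\{\mu_n(Q)/\lambda(Q):\ Q\in\mathcal Q,\ \mu_n(Q)\ge p\big\}.$$

The estimate $T_n$ is built in two steps.

1. If $N<2\Lambda$, put $\hat Q=\mathbb R^d$. Otherwise, let $\hat p$ be the first of the numbers $p=1,\Gamma^{-1},\Gamma^{-2},\dots$ for which
$$Np\le\Lambda\qquad\text{or}\qquad\log\frac{\rho_n(p/\Gamma)}{\rho_n(p)}\le\sqrt{\frac{\Lambda}{Np}},\tag{2.1}$$
and let $\hat Q$ attain $\rho_n(\hat p/\Gamma)$.
2. Around each observation in $\hat Q$, take the smallest closed ball containing more than half of the observations in $\hat Q$. Let $T_n$ be the center of the smallest of these balls.

Every polytope examined contains at least $\Lambda/\Gamma^2\ge d+1$ observations. These are almost surely in general position, so the maxima exist by compactness. Ties are broken by any measurable rule. The estimate depends only on the data and on $\eta$.

By Lemma A.1, the function $t\mapsto\min(t,1)^2m(t)$ is continuous, tends to $0$ at $0$, and is at least $1/2$ at $3d$. For $0<s\le1/2$, let $t_f(s)\in(0,3d]$ be the first point at which it equals $s$, and set

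$$\omega_f(s)=\operatorname{diam}B(t_f(s)).$$

**Theorem 2.1** *Let $f$ be log-concave with a unique mode $\theta$.*

*(i) If $N\ge2\Lambda$, then $\mathbf P\big(\|T_n-\theta\|>192\,\omega_f(\Lambda/N)\big)\le\eta$.*

*(ii) There is a log-concave density $g$ with a unique mode such that every estimate, under $f$ or under $g$, misses the mode by at least $\frac14\,\omega_f(1/(40N))$ with probability greater than $\eta$.*

If $N\ge2\Lambda(3d)^d$, Lemma A.1 gives $t_f(\Lambda/N)\le1$, and the two values of $\omega_f$ then differ by a factor at most $\sqrt{40\Lambda}$. Thus, in fixed dimension, $T_n$ attains the two-point lower bound at every log-concave density, up to a constant.

### 2.2 Minimax rates

For a class $\mathcal F$ of densities, let $R(\mathcal F)$ be the infimum of those $r$ for which some estimate $T$ satisfies

$$\sup_{f\in\mathcal F}\mathbf P(\|T-\theta\|>r)\le\eta.$$

Let $0<\alpha\le1$, $L>0$, $\kappa\ge12$ and $k\in\{1,\dots,d\}$. We denote by $\mathcal L_k(\alpha,L,\kappa)$ the class of log-concave densities such that, for $0<t\le3d$:

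$(H_1)$ $\operatorname{diam}B(t)\le Lt^\alpha$.

$(H_2)$ $B(t)$ contains a $k$-dimensional Euclidean disc of diameter $\operatorname{diam}B(t)/\kappa$.

By Lemma A.1(a), a log-concave density cannot have a peak index greater than $1$. Condition $(H_2)$ is automatic for $k=1$, so $\kappa$ then plays no role. A log-concave density satisfying (1.1) belongs to $\mathcal L_1$ for some $L$. If it also satisfies (1.2), it belongs to $\mathcal L_d$ for some $\kappa$, by John's ellipsoid theorem.

**Theorem 2.2** *Put $\nu=d+2-k(1-\alpha)$. For all parameters as above,*

$$c\,L\,d^\alpha N^{-\alpha/\nu}\ \le\ R\big(\mathcal L_k(\alpha,L,\kappa)\big)\ \le\ C\kappa\,L\,d^\alpha N^{-\alpha/\nu}.$$

*The upper bound is attained by $T_n$.*

For $j\ge3$ and $2^j\le n<2^{j+1}$, let $T_n^*$ be $T_{2^j}$ computed with $\eta=j^{-2}$. The Borel–Cantelli lemma gives the following.

**Corollary 2.1** *If $f$ is log-concave and satisfies (1.1), then almost surely*

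$$\|T_n^*-\theta\|=O\big((\log\log n/n)^{\alpha/(d+1+\alpha)}\big).$$

*If (1.2) also holds, the exponent may be replaced by $\alpha/(2+d\alpha)$.*

We next consider strongly log-concave densities. For $2\le M\le\infty$, let $\mathcal S(M)$ consist of the densities for which $U-\|\cdot\|^2/2$ is convex and, if $M<\infty$, $U$ is differentiable on $\mathbb R^d$ with an $M$-Lipschitz gradient.

**Theorem 2.3** *For all $d\ge1$, $N\ge1$ and $2\le M\le\infty$, the quantity $R(\mathcal S(M))$ lies between two absolute multiples of*

$$\sqrt d\ \min\Big\{N^{-1/(2d+3)},\ \big(M^{(d-1)/2}/N\big)^{1/(d+4)}\Big\},$$

*the second term being omitted if $M=\infty$. The upper bound is attained by $T_n$.*

Finally, we return to the simple estimate $\theta_n$. For $\kappa\ge8$, let $\mathcal R(\alpha,\kappa)$ be the class of log-concave densities such that, for $0<t\le3d$, the set $B(t)$ lies between the closed balls with center $\theta$ and radii $t^\alpha/\kappa$ and $t^\alpha$.

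**Proposition 2.1** *One has $R(\mathcal R(\alpha,\kappa))\ge c\,d^\alpha N^{-\alpha/(2+d\alpha)}$. If the kernel is uniform on the closed unit ball, there is a bandwidth depending only on $(N,d,\alpha,\kappa)$ such that, for every $f\in\mathcal R(\alpha,\kappa)$,*

$$\mathbf P\big(\|\theta_n-\theta\|>C(\kappa)\,d^\alpha N^{-\alpha/(2+d\alpha)}\big)\le\eta,$$

*where $C(\kappa)$ depends only on $\kappa$.*

## 3 Discussion

On log-concave densities, the exponent of [1] can be raised to $\alpha/(2+d\alpha)$ under (1.2), and to $\alpha/(d+1+\alpha)$ without it. Neither can be improved in the minimax sense.

For $\alpha=1/2$ and large $d$, removing roundness roughly squares the required sample size. By Theorem 2.3, a small error $\varepsilon\sqrt d$ requires $N=(\Theta(1)/\varepsilon)^{d+4}$ on $\mathcal S(2)$, and $N=(\Theta(1)/\varepsilon)^{2d+3}$ on $\mathcal S(\infty)$. The least favorable densities have a ridge, quadratic along one direction and conical across it, whose top carries very little mass. For $d\ge2$, a bound $M$ on the condition number restores the classical exponent only once $N\ge M^{d+3/2}$.

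Our results support the proposal of [1] to search among the observations in high dimension. On all the classes above, this costs a factor independent of $d$. On round peaks, $\theta_n$ itself is optimal.

On elongated peaks, however, the shape of the window has to be learned from the data. Let $d\ge2$, write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and consider

$$f(s,y)\propto\exp\Big(-ds^2-\frac{d-1}2\log(2+s)-\frac{\|y\|^2}{\varepsilon^2(2+s)}\Big)\mathbf 1_{\{|s|\le1\}}.$$

This density is log-concave. If $3\varepsilon^2\le1$, then $U(x)\ge\|x-\theta\|^2$, so $f\in\mathcal L_1(1/2,2,\kappa)$. The first coordinate of $\theta$ is at most $-1/16$, whereas the marginal law of $s$ is symmetric.

Fix $n$ and the bandwidth, use the uniform kernel, and break ties by index. As $\varepsilon\to0$, with probability tending to one, the index selected by $\theta_n$ is the one selected from the first coordinates alone. By symmetry, $\|\theta_n-\theta\|\ge1/16$ with probability at least $1/3$ for small $\varepsilon$. So no deterministic bandwidth makes this version of $\theta_n$ uniformly consistent on the class.

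Several ingredients of $T_n$ are borrowed. Locating the mode through small convex sets holding many observations is due to Sager [16, 17]. The comparison of successive scales is in the spirit of Lepski [12], and a coarse-to-fine search is used for adaptation in [3]. The second step is the majority rule of Hsu and Sabato [11]. Two-point benchmarks like that of Theorem 2.1 are used by Cai, Chen and Zhu [6] for the minimizer of a univariate convex function.

The constants are independent of $d$ because a factor $C^d$ in the sample size changes these rates only by a constant. This leaves room for exponentially many facets, which suffice to imitate any convex body. The price is computational: unlike $\theta_n$, the estimate $T_n$ is not practical. We do not know whether an efficient algorithm attains Theorem 2.2.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

We need a deviation inequality and a testing bound. The first rests on the following theorem of Li, Long and Srinivasan [13]. Let $\mathcal A$ be a class of sets with Vapnik–Chervonenkis (VC) dimension at most $W\ge1$, and let $\varepsilon,p,\delta\in(0,1/2]$. If

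$$\ell\,\varepsilon^2p\ge C\big(W\log(1/p)+\log(1/\delta)\big),$$

then, with probability at least $1-\delta$, the empirical measure $P_\ell$ of $\ell$ draws from a law $P$ satisfies $|P_\ell(Q)-P(Q)|\le\varepsilon(P(Q)+p)$ for all $Q\in\mathcal A$. Our classes have Borel parametrizations of finite dimension, so measurability causes no difficulty.

We use a localized form, of the kind studied by Giné and Koltchinskii [10]. Suppose that all members of $\mathcal A$ lie in a set $E$, that $0<b\le\mu(E)/2$, and that

$$n\varepsilon^2b\ge C_1\big(W\log(\mu(E)/b)+\log(1/\delta)\big).\tag{4.1}$$

Then, with probability at least $1-2\delta$,

$$|\mu_n(Q)-\mu(Q)|\le\varepsilon(\mu(Q)+b)\quad\text{for all }Q\in\mathcal A.\tag{4.2}$$

Indeed, Chernoff's bound gives $|\mu_n(E)/\mu(E)-1|\le\varepsilon/3$ with probability at least $1-\delta$. Conditionally on $\ell=n\mu_n(E)$, one then applies the theorem to $P=\mu(\cdot\mid E)$, with parameters $\varepsilon/3$ and $p=b/\mu(E)$.

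**Lemma 4.1** *Let $\mathcal A$ have VC dimension at most $W$. Let $0<t\le3d$, $\tau=\min(t,1)$ and $0<\gamma\le1/2$, and assume that*

$$N\tau^2\gamma\,m(t)\ge C_2Wd^2\log(1/\gamma).$$

*Then, with probability at least $1-\eta$, every $Q\in\mathcal A$ satisfies*

$$|\mu_n(Q)-\mu(Q)|\le\frac18\int_Q\min(1,t+U)\,d\mu+\frac18\,\gamma\tau\,m(t).\tag{4.3}$$

**Proof of Lemma 4.1** Let $J\ge0$ be the least integer with $2^Jt\ge1$. Put $E_{-1}=\emptyset$, $E_i=B(2^it)$ for $0\le i<J$, and $E_J=\mathbb R^d$. For $0\le i\le J$, set

$$S_i=E_i\setminus E_{i-1},\qquad\tau_i=\min(1,2^it),\qquad b_i=\tfrac12\,2^{-3i/2}\gamma\,m(t).$$

Then $2^{i-1}\tau\le\tau_i\le2^i\tau$, and $\min(1,t+U)\ge\tau_i/2$ on $S_i$. By Lemma A.1,

$$m(t)\le\mu(E_i)\le2(3d\,2^i)^d\,m(t).$$

We apply (4.2) to the sets $Q\cap S_i$, with $E=E_i$, $b=b_i$, $\varepsilon=\tau_i/16$ and $\delta=2^{-i-2}\eta$. The left side of (4.1) is at least

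$$2^{i/2}N\tau^2\gamma\,m(t)\log(1/\eta)/2048.$$

The right side is at most $C(i+1)Wd^2\log(1/\gamma)\log(1/\eta)$. Hence (4.1) holds for every $i$ if $C_2$ is large enough.

Therefore, with probability at least $1-\eta$, for all $Q\in\mathcal A$,

$$|\mu_n(Q)-\mu(Q)|\le\sum_{i=0}^J\frac{\tau_i}{16}\big(\mu(Q\cap S_i)+b_i\big).$$

Since $\sum_i\tau_ib_i\le2\gamma\tau\,m(t)$, this gives (4.3). ■

We record some consequences. For a set $Q$ of finite volume and positive mass, define

$$D(Q)=\log\frac{f(\theta)\lambda(Q)}{\mu(Q)},\qquad D_n(Q)=\log\frac{f(\theta)\lambda(Q)}{\mu_n(Q)}.$$

Clearly $D(Q)\le u$ if $Q\subset B(u)$. Since $\int_Qe^U\,d\mu\le f(\theta)\lambda(Q)$, Jensen's inequality gives

$$0\le\int_QU\,d\mu\le\mu(Q)D(Q).\tag{4.4}$$

Call $Q$ *heavy* if $\mu(Q)\ge\gamma m(t)$. On the event of Lemma 4.1, every $Q\in\mathcal A$ with $\mu_n(Q)\ge2\gamma m(t)$ is heavy. For heavy $Q\in\mathcal A$, (4.3) and (4.4) give $|\mu_n(Q)/\mu(Q)-1|\le\frac14\min(1,t+D(Q))$. Consequently

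$$\tfrac34\mu(Q)\le\mu_n(Q)\le\tfrac54\mu(Q),\qquad|D_n(Q)-D(Q)|\le\tfrac12\big(t+D(Q)\big).\tag{4.5}$$

The next lemma is Le Cam's two-point bound.

**Lemma 4.2** *Let $f$ and $g$ have modes at distance $2a$, and assume that*

$$\mathsf h^2(f,g):=\int(\sqrt f-\sqrt g)^2\le\frac1{8N}.$$

*Then every estimate, under $f$ or under $g$, has error at least $a$ with probability greater than $\eta$.*

**Proof of Lemma 4.2** The sum of the two probabilities is at least

$$\int\min(f^{\otimes n},g^{\otimes n})\ge\tfrac12(1-\mathsf h^2/2)^{2n}\ge\tfrac12e^{-2n\mathsf h^2}\ge\tfrac12\eta^{1/4}>2\eta.\qquad■$$

**Proof of Theorem 2.1** (i) Put $t=t_f(\Lambda/N)$, $\tau=\min(t,1)$ and $\gamma=\Gamma^{-3}$, so that $N\tau^2m(t)=\Lambda$. Let $\mathcal A$ consist of the sets $Q$ and $Q\setminus B(96t)$, for $Q\in\mathcal Q$.

Intersections of $5^d$ half-spaces have VC dimension at most $2(d+1)5^d\log_2(3\cdot5^d)$ (Blumer et al. [5]). So $\mathcal A$ has VC dimension at most $C^d$, and Lemma 4.1 applies if $C_0$ is large enough. We work on its event.

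Set

$$\varphi(p)=\log\frac{f(\theta)}{\rho_n(p)}=\min\{D_n(Q):Q\in\mathcal Q,\ \mu_n(Q)\ge p\}.$$

Let $p_0$ be the largest power of $\Gamma^{-1}$ not exceeding $200^{-d}m(t)$. Then $p_0/\Gamma\ge2\gamma m(t)$. For $p\ge p_0/\Gamma$, a polytope $Q$ attaining $\varphi(p)$ is therefore heavy, and (4.5) yields

$$0\le D(Q)\le2\varphi(p)+t.\tag{4.6}$$

In the other direction, let $t\le u\le3d$. Lemma A.2 provides a polytope in $B(u)$ of mass at least $81^{-d}m(u)$. It is heavy, so (4.5) shows that

$$\varphi(p)\le2u\quad\text{whenever }p\le200^{-d}m(u).\tag{4.7}$$

We first check that $\hat p\ge p_0$. If $t>1$, then $Np_0\le Nm(t)=\Lambda$. If $t\le1$, then (4.6) and (4.7) give

$$\varphi(p_0)-\varphi(p_0/\Gamma)\le\tfrac52t\le t\sqrt{m(t)/p_0}=\sqrt{\Lambda/(Np_0)}.$$

In both cases $p_0$ satisfies (2.1).

We next show that

$$\varphi(\hat p/\Gamma)\le\tfrac{11}2t.\tag{4.8}$$

If $\hat p\le m(t)$, this follows from (4.7) with $u=t$. Suppose that $\hat p>m(t)$. Then $N\hat p>\Lambda$, so the second condition of (2.1) holds, and

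$$\varphi(\hat p)\le\varphi(\hat p/\Gamma)+t.$$

Let $Q$ attain $\varphi(\hat p)$, and put $u=\min(3d,\,t+D(Q)/8)$. If $u<3d$, then (4.4), Markov's inequality and (4.5) give $m(16u)\ge\mu(Q)/2\ge\hat p/4$. Lemma A.1(a) then gives $m(u)\ge64^{-d}\hat p$. This last inequality also holds if $u=3d$. Since $\Gamma\ge(200\cdot64)^d$, we may apply (4.7), and then (4.6), to obtain

$$\varphi(\hat p/\Gamma)\le2t+\tfrac14D(Q)\le\tfrac94t+\tfrac12\varphi(\hat p)\le\tfrac{11}4t+\tfrac12\varphi(\hat p/\Gamma).$$

This proves (4.8).

The polytope $\hat Q$ is heavy, and $D(\hat Q)\le12t$ by (4.6) and (4.8). By (4.4), $\mu(\hat Q\setminus B(96t))\le\mu(\hat Q)/8$. Hence, by (4.3) and (4.5),

$$\mu_n\big(\hat Q\setminus B(96t)\big)\le\tfrac9{64}\mu(\hat Q)+\tfrac18\gamma m(t)\le\tfrac{17}{64}\mu(\hat Q)<\tfrac12\mu_n(\hat Q).$$

So more than half of the observations in $\hat Q$ lie in $B(96t)$. The ball attached to any of them has radius at most $\operatorname{diam}B(96t)$, and hence so does the ball attached to $T_n$. Since two majorities intersect, the latter ball meets $B(96t)$. Therefore

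$$\|T_n-\theta\|\le2\operatorname{diam}B(96t)\le192\operatorname{diam}B(t).$$

(ii) Put $t=t_f(1/(40N))$ and choose $z\in B(t)$ with $\|z-\theta\|\ge\operatorname{diam}B(t)/2$. Let $\tilde g=\min(f,e^{-t}f(\theta))$. Then

$$\int(\sqrt f-\sqrt{\tilde g})^2\le(1-e^{-t/2})^2m(t)\le\frac1{40N}.$$

Normalizing $\sqrt{\tilde g}$ in $L^2$ at most doubles its distance to $\sqrt f$. The density $g_0\propto\tilde g$ thus satisfies $\mathsf h^2(f,g_0)\le1/(10N)$.

For $\varepsilon>0$, the density $g\propto\tilde g\,e^{-\varepsilon\|\cdot-z\|}$ is log-concave, with unique mode $z$. It tends to $g_0$ in $L^1$ as $\varepsilon\to0$, so Lemma 4.2 applies for small $\varepsilon$. ■

### 4.2 Proof of Theorem 2.2

We repeatedly use the inequality $\nu\ge d\alpha$.

*Upper bound.* Suppose first that $N<2\Lambda$. Lemma A.1(d) and the majority argument above give, with probability at least $1-\eta$,

$$\|T_n-\theta\|\le2\operatorname{diam}B(10d)\le\tfrac{20}3\operatorname{diam}B(3d)\le20Ld^\alpha.$$

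This suffices, since $N^{-\alpha/\nu}\ge1/(2C_0)$.

Now let $N\ge2\Lambda$, and put

$$t=t_f(\Lambda/N),\qquad\xi=\frac t{3d},\qquad z=\frac{\operatorname{diam}B(t)}{\kappa L(3d)^\alpha}.$$

Then $\min(t,1)\ge\xi$, and $z\le\xi^\alpha$ by $(H_1)$. By $(H_2)$ and Lemma A.3,

$$\frac\Lambda N\ge\xi^2m(t)\ge200^{-d}z^k\xi^{d-k+2}\ge200^{-d}z^{\nu/\alpha}.$$

Hence $z\le200C_0N^{-\alpha/\nu}$, and Theorem 2.1(i) gives the bound.

*Lower bound.* By scaling, we may take $L=3$. Write $x=(s,y)\in\mathbb R^k\times\mathbb R^{d-k}$, and let $e$ be a unit vector of $\mathbb R^k$. For $0<\delta\le d$, put $a=\delta^\alpha/4$, $\sigma=d^{1-\alpha}$ and

$$G(y)=\|y\|^{1/\alpha}+\sigma\|y\|,\qquad H(x)=\|2s\|^{1/\alpha}+G(y),$$

$$U_\pm(x)=\max\big\{\|s\mp ae\|^{1/\alpha}+G(y),\ 2H(x)-2\delta\big\}.\tag{4.9}$$

The functions $U_\pm$ are convex and nonnegative, and vanish only at $\theta_\pm=(\pm ae,0)$. By symmetry, the densities $f_\pm=e^{-U_\pm}/Z$ have the same normalizing constant $Z$.

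We check that they belong to the class. The set $\{U_\pm\le t\}$ lies in $\{\|s\mp ae\|\le t^\alpha,\ \|y\|\le t^\alpha\}$, whose diameter is at most $3t^\alpha$. It contains the disc $\{\|s\mp ae\|\le t^\alpha/8,\ y=0\}$, because on this disc

$$\|2s\|\le\tfrac12\delta^\alpha+\tfrac12(t/2)^\alpha\le(\delta+t/2)^\alpha.$$

Thus $f_\pm\in\mathcal L_k(\alpha,3,12)$, and both have peak index exactly $\alpha$.

The first term in (4.9) is at most $H+\delta$. Hence $U_+=U_-$ outside $E=\{H<3\delta\}$, and $0\le U_\pm\le4\delta$ on $E$. On the set

$$F=\{\|2s\|\le d^\alpha,\ \|y\|\le d^\alpha\}$$

we have $H\le3d$ and $U_\pm\le6d$, so $Z\ge e^{-6d}\lambda(F)$. It follows that

$$\mathsf h^2(f_+,f_-)\le4\delta^2e^{6d}\,\frac{\lambda(E)}{\lambda(F)}.\tag{4.10}$$

Put $\zeta=\delta/d$. Since $E\subset\{\|2s\|\le(3\delta)^\alpha,\ \|y\|\le3\delta/\sigma\}$, the ratio of volumes is at most $3^d\zeta^{k\alpha+d-k}$. Therefore $\mathsf h^2(f_+,f_-)\le C_3^d\zeta^\nu$, with $C_3\ge1$.

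Choose $\zeta^\alpha=N^{-\alpha/\nu}/(8C_3)$. Then $\mathsf h^2(f_+,f_-)\le1/(8N)$, and Lemma 4.2 gives the lower bound $a=d^\alpha N^{-\alpha/\nu}/(32C_3)$. ■

### 4.3 Proof of Theorem 2.3

*Upper bound.* For $f\in\mathcal S(M)$, the set $B(t)$ lies in the ball with center $\theta$ and radius $\sqrt{2t}$. Theorem 2.2 with $k=1$ and $\alpha=1/2$ gives the first term.

For the second term, let $M<\infty$. The case $N<2\Lambda$ is treated as before. Otherwise, take $t$ and $\xi$ as in Section 4.2 and put $z=\operatorname{diam}B(t)/(2\sqrt{6d})$, so that $z\le\sqrt\xi$. Since $B(t)$ contains a ball of radius $\sqrt{2t/M}$, the ratio $\Pi$ of Lemma A.3, with $k=1$, is at least $(\xi/M)^{(d-1)/2}$. Hence

$$\frac\Lambda N\ge200^{-d}z\,\xi^2(\xi/M)^{(d-1)/2}\ge200^{-d}z^{d+4}M^{-(d-1)/2},$$

and Theorem 2.1(i) gives the second term.

*Lower bound.* For $k=1$ and $\alpha=1/2$, the functions (4.9) are $2$-strongly convex. This settles the case $M=\infty$.

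For $M<\infty$, take instead $\sigma=\min(\sqrt d,\sqrt{M\delta})$ in (4.9), and replace $U_\pm$ by their Moreau envelopes

$$\tilde U_\pm(x)=\min_w\Big\{U_\pm(w)+\frac M2\|x-w\|^2\Big\}.$$

We use the following standard properties (Rockafellar and Wets [15]). The envelopes have $M$-Lipschitz gradients and are strongly convex with modulus $2M/(2+M)\ge1$. They have the same minimizers as $U_\pm$, and $0\le\tilde U_\pm\le U_\pm$. The minimizing points $w_\pm$ satisfy $M(x-w_\pm)\in\partial U_\pm(w_\pm)$.

The densities $\tilde f_\pm\propto e^{-\tilde U_\pm}$ therefore lie in $\mathcal S(M)$. They have a common normalizing constant, which is again at least $e^{-6d}\lambda(F)$. Moreover $|\tilde U_+-\tilde U_-|\le4\delta$ everywhere, and $\tilde U_+(x)=\tilde U_-(x)$ unless $w_+$ or $w_-$ lies in $E$.

On $E$ we have $|s|\le\sqrt{3\delta}/2$ and $\|y\|\le\sqrt{3\delta}\le\sqrt3\,\sigma$. So every subgradient of $U_\pm$ at a point of $E$ has $s$-component of size at most $14\sqrt\delta$ and $y$-component of norm at most $9\sigma$. Since $M\ge2$ and $\sigma/M\le\delta/\sigma$, the envelopes agree outside

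$$E'=\{|s|\le8\sqrt\delta,\ \|y\|\le12\delta/\sigma\}.$$

Thus (4.10) holds for $\tilde f_\pm$, with $E'$ in place of $E$. With $\zeta=\delta/d$, we have $\delta/(\sigma\sqrt d)=\max(\zeta,\sqrt{\zeta/M})$. Hence, for some $C_4\ge1$,

$$\mathsf h^2(\tilde f_+,\tilde f_-)\le C_4^d\max\big\{\zeta^{(2d+3)/2},\ \zeta^{(d+4)/2}M^{-(d-1)/2}\big\}.$$

Take $\sqrt\zeta$ to be the minimum in the statement, divided by $8C_4$. Lemma 4.2 then applies with $a=\sqrt{d\zeta}/4$. ■

### 4.4 Proof of Proposition 2.1

For $k=d$, the densities $f_\pm$ of Section 4.2 belong to $\mathcal R(\alpha,8)$. This gives the lower bound.

For the upper bound, define $\xi$ by $\xi^\alpha=C'N^{-\alpha/(2+d\alpha)}$, where $C'\ge1$ will depend only on $\kappa$.

If $\xi>1$, take the bandwidth $h=20d^\alpha$, which is at least $\operatorname{diam}B(10d)$. On the event of Lemma A.1(d), some ball of radius $h$ centered at an observation contains a majority of the sample. So does the ball centered at $\theta_n$, which therefore meets $B(10d)$. Hence $\|\theta_n-\theta\|\le2h\le40d^\alpha\xi^\alpha$.

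If $\xi\le1$, take

$$t=3d\xi,\qquad h=\frac{t^\alpha}{2\kappa},\qquad\gamma=\tfrac14(2\kappa e^3)^{-d}.$$

Lemma A.1(c) gives $m(t)\ge\gamma\xi^{d\alpha}$, so $N\min(t,1)^2\gamma\,m(t)\ge\gamma^2(C')^d$. For $C'$ large enough, Lemma 4.1 applies to the class of closed balls, whose VC dimension is $d+1$. We work on its event.

By Lemma A.1(c) again, every ball of radius $h$ inside $B(t)$ has mass at least $4\gamma m(t)$. By (4.5), it has empirical mass at least $3\gamma m(t)$ and satisfies $D_n\le2t$. In particular, some observation lies within distance $h$ of $\theta$, and the ball of radius $h$ around it lies in $B(t)$.

The ball $Q$ of radius $h$ around $\theta_n$ has at least as much empirical mass. So $Q$ is heavy and $D_n(Q)\le2t$, whence $D(Q)\le5t$ by (4.5). By (4.4), $Q$ meets $B(5t)$. We conclude that

$$\|\theta_n-\theta\|\le h+5t^\alpha\le18d^\alpha\xi^\alpha.\qquad■$$

## A Appendix: on the level sets of a log-concave density

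The arguments below are standard in convex geometry. We include them to keep track of the constants.

**Lemma A.1**

*(a) For $0<r\le1$, one has $\theta+r(B(t)-\theta)\subset B(rt)$ and $m(rt)\ge r^dm(t)$. In particular, $m$ is continuous on $(0,\infty)$.*

*(b) One has $1-m(t)\le2^de^{-t/2}$. In particular, $m(3d)\ge1/2$.*

*(c) If $u\le3d$ and $Q\subset B(u)$, then $\mu(Q)\ge e^{-3d}m(u)\lambda(Q)/\lambda(B(u))$.*

*(d) With probability at least $1-\eta$, more than half of the observations lie in $B(10d)$.*

**Proof of Lemma A.1** Convexity gives $U(\theta+r(x-\theta))\le rU(x)$. This implies (a), by a change of variables. With $r=1/2$ it also gives $\int e^{U/2}\,d\mu\le2^d$, and (b) follows from Markov's inequality.

For (c), note that $e^{-3d}f(\theta)\le f\le f(\theta)$ on $B(u)$.

Finally, $1-m(10d)\le e^{-4}$ by (b). The probability that at least half of the observations miss $B(10d)$ is thus at most $2^ne^{-2n}\le e^{-n}\le\eta$. ■

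**Lemma A.2** *For $0<u\le3d$, there is $Q\in\mathcal Q$ with $Q\subset B(u)$ and $\mu(Q)\ge81^{-d}m(u)$.*

**Proof of Lemma A.2** Write $B=B(u)$. The function $x\mapsto\lambda(B\cap(x-B))$ has integral $\lambda(B)^2$ and vanishes outside $2B$. So $B$ contains a centrally symmetric convex body $B'$ of volume at least $2^{-d}\lambda(B)$. Take its center as the origin.

The polar body of $B'$ has a $1/2$-net $\mathcal N$, for its own norm, with at most $5^d$ points. For every $x$, the number $\max_{y\in\mathcal N}\langle x,y\rangle$ lies between $\|x\|_{B'}/2$ and $\|x\|_{B'}$. The polytope

$$Q=\{x:\ \langle x,y\rangle\le1/2\text{ for all }y\in\mathcal N\}$$

therefore satisfies $B'/2\subset Q\subset B'$. Hence $\lambda(Q)\ge4^{-d}\lambda(B)$. We conclude by Lemma A.1(c), since $4e^3<81$. ■

**Lemma A.3** *Let $0<t\le3d$, and suppose that $B(t)$ contains a $k$-dimensional disc $\Delta$ of diameter $r$. Let $\pi$ be the projection onto the subspace orthogonal to $\Delta$. Let $\Pi$ be the ratio of the $(d-k)$-dimensional volumes of $\pi B(t)$ and $\pi B(3d)$, with $\Pi=1$ if $k=d$. Then*

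$$m(t)\ge200^{-d}\Big(\frac r{\operatorname{diam}B(3d)}\Big)^k\,\Pi\qquad\text{and}\qquad\Pi\ge\Big(\frac t{3d}\Big)^{d-k}.$$

**Proof of Lemma A.3** The set $(\Delta+B(t))/2$ lies in $B(t)$. Its projection is a translate of $\pi B(t)/2$, and each of its nonempty fibers contains a disc of radius $r/4$. Each fiber of $B(3d)$ lies in a disc of radius $\operatorname{diam}B(3d)$. By Fubini's theorem,

$$\frac{\lambda(B(t))}{\lambda(B(3d))}\ge4^{-d}\Big(\frac r{\operatorname{diam}B(3d)}\Big)^k\,\Pi.$$

Parts (b) and (c) of Lemma A.1 give the first inequality. The second follows from part (a). ■
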